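# UNIQUENESS OF CROSS-VALIDATED BANDWIDTHS WITHOUT TRIMMING: LOCAL CONSTANT REGRESSION ON A CONVEX SUPPORT

Claude

*Autonomous unpublished manuscript*

Li and Zhou (2005) found a positivity condition under which the leading term of the weighted cross-validation function in kernel regression determines unique bandwidths. We ask what becomes of this condition when the weight that trims the boundary is dropped. We consider the local constant estimator with a Gaussian kernel, a smooth regression function, errors with bounded moments, and a smooth positive design density on a compact convex support. In this setting the condition is not needed: if every regressor is relevant, the cross-validated bandwidths are asymptotically equivalent to a unique nonrandom sequence. The leading term acquires a convex surface integral, which is positive whenever the interior bias cancels. When this integral is positive in every direction, the $p$ bandwidths have order $n^{-1/(3+p)}$, and we find their limits and the limit set of the categorical smoothing parameters. Otherwise the rates can depend on the shape of the support.

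## 1. MOTIVATION AND RESULTS

Least squares cross-validation (CV) is a standard way to choose smoothing parameters in kernel regression. Its classical theory inserts a weight function $w$ that removes observations near the boundary of the support. With one continuous regressor, the part of the weighted criterion that depends on the bandwidth then behaves like

$$C_1h^4+\frac{C_2}{nh} \tag{1.1}$$

(Härdle and Marron, 1985). In applications the weight is often omitted. The local constant estimator then typically has a bias of order $h$ on a strip of width $h$. This adds a term of order $h^3$ to (1.1) and makes the best bandwidth of order $n^{-1/4}$; see Gasser and Müller (1979) and Rice (1984) for this boundary effect.

With several regressors, the biases due to different coordinates can cancel, and optimal bandwidths may fail to exist. Hall, Racine, and Li (2004) and Li and Racine (2004) exclude this by requiring a certain bias matrix to be positive definite. Li and Zhou (2005) show that it suffices for the minimum $\mu$ of the associated quadratic form over nonnegative unit vectors to be positive. When all regressors are continuous, they show that $\mu>0$ is also necessary. This is a real restriction. Their example $g(x)=x_1^2+x_2^2$ satisfies it, but under a uniform design $g(x)=x_1^2-x_2^2$ violates it for every weight function.

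In this note we determine what replaces $\mu>0$ for the unweighted local constant criterion with a Gaussian kernel on a convex support. The answer is that each regressor need only be relevant. Green's identity shows that a cancellation of the interior bias must produce a boundary bias. The boundary bias in turn contributes a convex function of the squared bandwidths, so it cannot create a second minimum.

Several earlier results are close to ours. Hall, Li, and Racine (2007) treat irrelevant regressors, using a weighted criterion and a uniqueness assumption. Conn and Li (2017) bound the risk of Gaussian kernel regression tuned by unweighted $K$-fold CV, without identifying the selected bandwidths. In work on graph Laplacians, the interior bias is known to be a weighted Laplacian (Hein, Audibert, and von Luxburg, 2007). In the same literature, Coifman and Lafon (2006) and Belkin, Que, Wang, and Zhou (2012) obtain the Neumann condition and pointwise boundary expansions for a single bandwidth on smooth or piecewise smooth domains. We need an integrated expansion that holds on any convex body and for arbitrary ratios of the bandwidths. To our knowledge, that expansion and the theorems below are new.

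Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $Y_i=g(X_i)+u_i$. The regressor $X_i=(X_i^c,X_i^d)$ has $p\ge1$ continuous and $q\ge0$ categorical components. It has density $f$ on $\Omega\times D$, where $D$ is a product of $q$ finite sets. We assume the following throughout.

**(A1)** The set $\Omega\subset\mathbb R^p$ is compact and convex, with nonempty interior. For each $x^d\in D$, the functions $f(\cdot,x^d)$ and $g(\cdot,x^d)$ extend to a $C^1$ and a $C^2$ function, respectively, near $\Omega$. Also $f>0$ on $\Omega\times D$.

**(A2)** $E(u_i|X_i)=0$, the function $\sigma^2(x)=E(u_i^2|X_i=x)$ is continuous and positive on $\Omega\times D$, and $\sup_xE(|u_i|^k|X_i=x)<\infty$ for every $k$.

A regressor is *relevant* if $g$ takes different values at two points of $\Omega\times D$ that differ only in that regressor. For $h\in(0,\infty)^p$ and $\lambda\in[0,1]^q$, put

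$$K(x,X)=\prod_{j=1}^p\exp\Big\{-\frac{(x_j^c-X_j^c)^2}{2h_j^2}\Big\}\prod_{j=1}^q\lambda_j^{\,1(x_j^d\ne X_j^d)}. \tag{1.2}$$

With $K_{il}=K(X_i,X_l)$, the unweighted criterion is

$$CV(h,\lambda)=\frac1n\sum_{i=1}^n\Big(Y_i-\frac{\sum_{l\ne i}K_{il}Y_l}{\sum_{l\ne i}K_{il}}\Big)^2. \tag{1.3}$$

We work on the event that every cell of $D$ contains at least two observations. Its probability tends to one, and on it (1.3) is defined and continuous for all $(h,\lambda)$.

Write $z=(z_{(1)},z_{(2)})=(h_1^2,\dots,h_p^2,\lambda_1,\dots,\lambda_q)$ and $H=\mathrm{diag}(h_1,\dots,h_p)$. Subscripts on $f$ and $g$ denote partial derivatives in $x^c$. Integrals $\int dx$ are over $\Omega$, integrals $\int dS$ are over $\partial\Omega$ with surface measure, and both include a sum over $D$. The interior bias is $B(x)'z$, where

$$B_j=\frac{g_{jj}}2+\frac{f_jg_j}{f}\quad(j\le p),\qquad B_{p+j}(x)=\sum_{v\sim_jx^d}[g(x^c,v)-g(x)]\frac{f(x^c,v)}{f(x)}. \tag{1.4}$$

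Here $v\sim_jx^d$ means that $v$ and $x^d$ differ in the $j$th component only. Let $A=\int BB'f\,dx$, with blocks $A_{11},A_{12},A_{21},A_{22}$ conforming to $z$. Up to a constant factor, this is the matrix of Li and Zhou with $w\equiv1$.

Let $\nu$ be the outer unit normal of $\Omega$, which exists almost everywhere on $\partial\Omega$. Let $\rho=\phi/\Phi$ be the ratio of the standard normal density to its distribution function, and let $\beta=\int_0^\infty\rho(t)^2dt\approx0.32$. Define

$$\psi_z=\sum_{j=1}^pz_j\nu_jg_j,\qquad \Psi(z)=\beta\int\frac{\psi_z^2}{|H\nu|}\,f\,dS. \tag{1.5}$$

Both depend only on $z_{(1)}$, and $\Psi$ is homogeneous of degree $3/2$. The leading term of (1.3) will turn out to be

$$\chi_n(z)=\Psi(z)+z'Az+V(z),\qquad V(z)=\frac{c_0}{n(z_1\cdots z_p)^{1/2}}, \tag{1.6}$$

where $c_0=(4\pi)^{-p/2}\int\sigma^2dx$. Below, $c$ and $C$ denote positive constants that do not depend on $n$ or $z$.

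**THEOREM 1.1.** *Assume (A1) and (A2). The function $\chi_n$ has a minimizer on $(0,\infty)^p\times[0,\infty)^q$ if and only if every continuous regressor is relevant. In that case all minimizers have the same bandwidths $h_{n1}^*,\dots,h_{np}^*$, and their second blocks differ by elements of the null space of $A_{22}$. The minimum $R_n$ and the bandwidths satisfy*

$$cn^{-4/(4+p)}\le R_n\le Cn^{-3/(3+p)},\qquad cR_n^{1/3}\le h_{nj}^*\le CR_n^{1/4}.$$

The next theorem transfers this to the CV function itself. It places no restriction on the range searched.

**THEOREM 1.2.** *Assume (A1), (A2), and that all $p+q$ regressors are relevant. With probability tending to one, $CV$ attains its infimum over $(0,\infty)^p\times[0,1]^q$. Any minimizer $(\hat h,\hat\lambda)$ satisfies*

$$\hat h_j/h_{nj}^*\xrightarrow{p}1\quad(j=1,\dots,p),\qquad A_{22}(\hat\lambda-\lambda_n^*)=o_p(R_n^{1/2}),$$

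*where $\lambda_n^*$ is the second block of any minimizer of $\chi_n$. Moreover, $CV(\hat h,\hat\lambda)-n^{-1}\sum_iu_i^2=R_n\{1+o_p(1)\}$.*

The limits become explicit under a boundary counterpart of Li and Zhou's condition:

$$\mu_\partial=\min_{a\in[0,\infty)^p,\ |a|=1}\int\psi_a^2\,dS>0. \tag{1.7}$$

This condition governs only the rate. Theorem 1.2 holds with or without it.

**THEOREM 1.3.** *Assume the conditions of Theorem 1.2 and (1.7). Then $\Psi(a)+c_0(a_1\cdots a_p)^{-1/2}$ has a unique minimizer $a^*\in(0,\infty)^p$, and*

$$n^{1/(3+p)}\hat h_j\xrightarrow{p}(a_j^*)^{1/2},\qquad j=1,\dots,p.$$

*If $q\ge1$, the distance from $n^{2/(3+p)}\hat\lambda$ to the set of minimizers over $\ell\in[0,\infty)^q$ of*

$$\ell'A_{22}\ell+2\ell'(A_{21}a^*-\gamma),\qquad\gamma_j=(\log2)\int\psi_{a^*}B_{p+j}f\,dS, \tag{1.8}$$

*tends to zero in probability. This set is a single point if $A_{22}$ is positive definite.*

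## 2. PROOFS AND DISCUSSIONS

We write $\bar h=\max_jh_j$, $\Pi=\prod_j\min(h_j,1)$, $\eta=n^{-1/(3+p)}$, and $\|\varphi\|^2=\int\varphi^2f\,dx$.

**Proof of Theorem 1.1.** If the $j$th continuous regressor is irrelevant, then $g_j\equiv0$. Hence $\chi_n$ is strictly decreasing in $z_j$ and has no minimizer.

Suppose now that the continuous regressors are relevant. An irrelevant categorical regressor has $B_{p+j}=0$ and does not enter $\chi_n$. We may hold its coordinate at zero and so assume that all regressors are relevant. Then the numbers

$$E_j=\frac12\int g_j^2f^2dx,\qquad E_{p+j}=\frac12\int\sum_{v\sim_jx^d}[g(x^c,v)-g(x)]^2f(x^c,v)f(x)\,dx$$

are positive. For $j\le p$ we have $2f^2B_j=\partial_j(f^2g_j)$. Integrating by parts in $x^c$ and symmetrizing in $(x^d,v)$ gives Green's identity

$$\sum_{j=1}^{p+q}E_jz_j=\frac12\int g\psi_zf^2dS-\int g\,(B'z)f^2dx. \tag{2.1}$$

Since $|H\nu|\le\bar h$, the definition of $\Psi$ and the Cauchy–Schwarz inequality in (2.1) yield

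$$\int\psi_z^2dS\le C\bar h\Psi(z),\qquad |z|^2\le C\{z'Az+\bar h\Psi(z)\}. \tag{2.2}$$

As $\bar h\le|z|^{1/2}$, the sublevel sets of $\chi_n$ are bounded. The term $V$ keeps $z_1,\dots,z_p$ away from zero on them, so a minimizer $z^*$ exists.

The map $(s,t)\mapsto s^2/t$ is convex and nonincreasing in $t>0$. Also $\psi_z$ is linear in $z$, and $|H\nu|=(\sum_jz_j\nu_j^2)^{1/2}$ is concave in $z$. Therefore $\Psi$ is convex. Put $t_j=z_j/z_j^*$ for $j\le p$, and $P=\prod_jt_j^{-1/4}$. Evaluating $\chi_n$ at $(z+z^*)/2$, where it is at least $R_n$, gives

$$\frac{\chi_n(z)-R_n}2\ge\frac{(z-z^*)'A(z-z^*)}4+V(z^*)\Big[\frac{(P-1)^2}2+P\Big\{1-\prod_{j=1}^p\Big(\frac{2\sqrt{t_j}}{1+t_j}\Big)^{1/2}\Big\}\Big]. \tag{2.3}$$

The bracket is nonnegative, and it tends to zero only if every $t_j$ tends to one. This proves the uniqueness assertions.

Because $|\psi_z|\le C\bar h|H\nu|$, we have $\Psi(z)\le C\bar h^3$. Taking $h_j=\eta$ and $\lambda=0$ shows that $R_n\le C\eta^3$. By (2.2), $|z^*|^2\le CR_n$, which gives the upper bound on $h_{nj}^*$. It also gives $R_n\ge c\bar h^4+c_0/(n\bar h^p)\ge cn^{-4/(4+p)}$, with $\bar h$ evaluated at $z^*$.

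Stationarity of $s\mapsto\chi_n(sz^*)$ at $s=1$ reads $\frac32\Psi+2z^{*\prime}Az^*=\frac p2V$. Hence $V(z^*)\ge cR_n$. Finally, stationarity in $z_j$, the Cauchy–Schwarz inequality, and the bound $\nu_j^2/|H\nu|\le1/h_j$ give, at $z^*$,

$$\frac V2\le2z_j\Big\{\beta\int\frac{\psi_z\nu_jg_j}{|H\nu|}f\,dS+(Az)_j\Big\}\le CR_n^{1/2}h_j^{3/2}.$$

Thus $h_{nj}^*\ge cR_n^{1/3}$. ∎

When all regressors are relevant, (2.3) and the bounds $V(z^*)\ge cR_n$ and $|z^*|^2\le CR_n$ also show that, along any sequence of points $z$,

$$\chi_n(z)/R_n\to1\quad\Longrightarrow\quad h_j/h_{nj}^*\to1\ \text{ and }\ A_{22}(\lambda-\lambda_n^*)=o(R_n^{1/2}). \tag{2.4}$$

**Remark 2.1.** For $q=0$, the weighted condition $\mu>0$ fails exactly when $g$ solves an equation $\sum_jz_j\partial_j(f^2g_j)=0$, with $z\ge0$ and $z\ne0$, on the set where $w>0$. Trimming discards the Neumann condition $\psi_z=0$, which by (2.1) would rule out such solutions. If $\nabla g$ vanishes on $\partial\Omega$ and the regressors are relevant, then $\Psi\equiv0$, and (2.2) says that $\mu>0$ holds automatically for $w\equiv1$.

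To justify (1.6), we first compare a convex body with its supporting half-spaces. Let $G\subset\mathbb R^p$ be a convex body containing a ball of radius $1/\epsilon$, and let $|\partial G|$ be its surface area. For $y$ in the interior of $G$, let $y^\partial$ be a measurably chosen nearest boundary point, and let $\delta(y)=|y^\partial-y|$. Then $\tilde\nu=(y^\partial-y)/\delta(y)$ is the unique outer normal at $y^\partial$. With $N$ standard normal in $\mathbb R^p$, put $\tau(y)=E(N\mid y+N\in G)$.

**LEMMA 2.1.**

*(a) $E(|N|^k\mid y+N\in G)\le E|N|^k$ for all $k>0$.*

*(b) If $F$ is bounded and measurable on $\partial G$, and $\kappa\ge0$ is integrable on $[0,\infty)$, then*

$$\Big|\int_G\kappa(\delta(y))F(y^\partial)\,dy-\int_0^\infty\kappa\,dt\int_{\partial G}F\,dS\Big|\le p\epsilon|\partial G|\sup|F|\int_0^\infty t\kappa(t)\,dt.$$

*(c) $\int_G|\tau+\rho(\delta)\tilde\nu|^2dy\le C\epsilon|\partial G|$, where $C$ depends only on $p$.*

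**Proof.** (a) Given the direction of $N$, the condition $y+N\in G$ is an upper bound on $|N|$.

(b) Center the ball at the origin. For $t<1/\epsilon$, the convex set $G_t=\{\delta\ge t\}$ contains $(1-\epsilon t)G$. Surface area is monotone on convex sets, so $\{\delta=t\}$ has area at least $(1-p\epsilon t)|\partial G|$. This bound is trivial for larger $t$.

The metric projection onto $G_t$ is 1-Lipschitz, and it sends $y^\partial$ to $y$ whenever $\delta(y)=t$. Hence the image under $y\mapsto y^\partial$ of the area measure on $\{\delta=t\}$ is dominated by the area measure on $\partial G$. The difference of the two measures has mass at most $p\epsilon t|\partial G|$. The coarea formula, with $|\nabla\delta|=1$, completes the proof.

(c) The half-space $L=\{s:\tilde\nu's\le\delta\}$ contains $G-y$, and $E(N\mid N\in L)=-\rho(\delta)\tilde\nu$. Therefore

$$-\Phi(\delta)\{\tau+\rho(\delta)\tilde\nu\}=E\big[(N-\tau)\,1\{N\in L\setminus(G-y)\}\big].$$

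By (a), the bound $\Phi(\delta)\ge1/2$, and the Cauchy–Schwarz inequality,

$$|\tau+\rho(\delta)\tilde\nu|^2\le C\big[\Pr(y+N\notin G)-\{1-\Phi(\delta)\}\big].$$

Each line parallel to a vector $s$ meets $G\setminus(G-s)$ in length at most $|s|$. So this set has volume at most $\int_{\partial G}(\tilde\nu's)_+dS$. Averaging over $s=N$ gives

$$\int_G\Pr(y+N\notin G)\,dy\le|\partial G|/\sqrt{2\pi},$$

an inequality that appears for general sets in Ledoux (1994). By (b), $\int_G\{1-\Phi(\delta)\}dy\ge|\partial G|/\sqrt{2\pi}-C\epsilon|\partial G|$. Subtracting proves (c). ∎

Now define the kernel mass and the bias by

$$m(x)=EK(x,X),\qquad b(x)=E[K(x,X)\{g(X)-g(x)\}]/m(x).$$

Note that $m\le C\Pi$.

**LEMMA 2.2.** *As $|z|\to0$, with no restriction on the ratios of the coordinates of $z$:*

*(a) $\|b\|^2=\Psi(z)+z'Az+o(\Psi(z)+|z|^2)$.*

*(b) For each fixed $\varphi$ that is Lipschitz in $x^c$,*

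$$\int\varphi bf\,dx=\int\varphi\,(B'z)f\,dx-(\log2)\int\varphi\psi_zf\,dS+o(|z|).$$

*Furthermore:*

*(c) If all regressors are relevant, then $\|b\|^2\ge c\min(|z|^2,1)$ for all $(h,\lambda)$.*

**Proof.** Take $G=H^{-1}\Omega$ and $y=H^{-1}x^c$, so that Lemma 2.1 applies with $\epsilon=C\bar h$. Under this change of variables,

$$dx^c=\Pi\,dy,\qquad\tilde\nu=H\nu/|H\nu|,\qquad\Pi\,dS_G=|H\nu|\,dS_\Omega.$$

In particular, $\Pi|\partial G|\le C\bar h$.

Let $\xi$ have the law of $N$ given $y+N\in G$. Then $b(x)$ is a ratio of expectations of functions of $x^c+H\xi$. Taylor expansion and Lemma 2.1(a) give

$$b=\sum_{j=1}^ph_jg_j\tau_j+O(|z|) \tag{2.5}$$

uniformly on $\Omega\times D$. On compact subsets of the interior of $\Omega$, the vector $\tau$ is exponentially small in $1/\bar h$ and $E\xi\xi'\to I$. There a second-order expansion gives $b=B'z+o(|z|)$ uniformly.

*Step 1: removing directions with no boundary flux.* Let

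$$\mathcal C=\{a\in[0,\infty)^p:\psi_a=0\text{ a.e. on }\partial\Omega\times D\}.$$

Choose $a\in\mathcal C$ with $a\le z_{(1)}$ and with $\sum_ja_j$ maximal, and put $\tilde a=z_{(1)}-a$. By maximality, no nonzero element of $\mathcal C$ has its support inside that of $\tilde a$. There are finitely many possible supports, so compactness gives $|\tilde a|^2\le C\int\psi_{\tilde a}^2dS$. Since $\psi_{\tilde a}=\psi_z$, the first inequality in (2.2), which does not use relevance, gives $|\tilde a|^2\le C\bar h\Psi(z)$. Consequently

$$|\tilde a|\bar h^2\le C\bar h^{1/2}\{\Psi(z)+|z|^2\}. \tag{2.6}$$

Apply the divergence theorem on $\Omega$ to the vector field with components $a_jg_j(s,x^d)\exp\{-|H^{-1}(s-x^c)|^2/2\}$. Its flux is zero, so

$$\sum_j\frac{a_j}{h_j}E\{\xi_jg_j(x^c+H\xi,x^d)\}=\sum_ja_jEg_{jj}(x^c+H\xi,x^d)=O(|z|).$$

As $a_j/h_j\le h_j$, replacing $g_j(x^c+H\xi,x^d)$ by $g_j(x)$ on the left costs $O(|z|)$. Thus (2.5) becomes

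$$b=\omega'\tau+O(|z|),\qquad\omega_j=\tilde a_jg_j/h_j. \tag{2.7}$$

Since $\tilde a_j\le h_j^2$, both $|\omega|$ and the Lipschitz constant of $\omega$ are at most $C|\tilde a|^{1/2}$.

*Step 2: the boundary layer.* Put $x^\partial=(Hy^\partial,x^d)$, so that $|x-x^\partial|\le\bar h\delta(y)$. Define

$$T(x)=-\rho(\delta(y))\,\omega(x^\partial)'\tilde\nu=-\rho(\delta(y))\frac{\psi_z}{|H\nu|}(x^\partial),$$

where the second equality holds almost everywhere. Apply Lemma 2.1(b) and (c), using $\Pi|\partial G|\le C\bar h$ and replacing $\omega(x)$ and $f(x)$ by their values at $x^\partial$. This gives

$$\|\omega'\tau-T\|^2\le C|\tilde a|\bar h^2,\qquad\|T\|^2=\Psi(z)+O(|\tilde a|\bar h^2),\qquad\int|T|\,dx\le C|\tilde a|^{1/2}\bar h. \tag{2.8}$$

By (2.7), the function $b-\omega'\tau-B'z$ is $O(|z|)$ everywhere. It is $o(|z|)$ on compact subsets of the interior, so its norm is $o(|z|)$. By (2.6) and (2.8), both $\|b-T-B'z\|^2$ and the cross term $\int T(B'z)f\,dx$ are $o(\Psi+|z|^2)$. This proves (a).

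For (b), note that $|\tilde a|\le C\bar h^2$. So $b-T-B'z$ has norm $O(|z|)$, and it is $o(|z|)$ on interior compact sets. Its $L^1$ norm is therefore $o(|z|)$. Since $\int_0^\infty\rho\,dt=\log2$, Lemma 2.1(b) gives

$$\int\varphi Tf\,dx=-(\log2)\int\varphi\psi_zf\,dS+O(\bar h^3).$$

*Step 3: the global bound.* For small $|z|$, part (c) follows from (a) and (2.2). It remains to bound $\|b\|$ from below when some $z_j$ exceeds a fixed $\epsilon_0>0$. Symmetry of $K$ gives

$$\frac12\iint K(x,s)\{g(x)-g(s)\}^2f(x)f(s)\,dx\,ds=-\int gbmf\,dx\le C\Pi\|b\|.$$

By relevance, there are two small cubes in $\Omega\times D$, differing only in their position along regressor $j$, on which the ranges of $g$ are disjoint. Restricting the double integral to these cubes bounds it below by $c(\epsilon_0)\Pi$. ∎

The next two lemmas handle the sampling error. They adapt the conditional argument of K.-C. Li (1987) and the cone argument of Stone (1977).

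We write $U\prec U'$ if, for each $\epsilon>0$, with probability tending to one, $|U|\le n^\epsilon U'$ for all observation indices and all $(h,\lambda)$ in the range considered. For $n$-vectors, let $\langle s,t\rangle_n=s't/n$, with norm $\|\cdot\|_n$. A function of $x$ is identified with its vector of values at $X_1,\dots,X_n$. Put $S_i=\sum_{l\ne i}K_{il}$, $W_{il}=K_{il}/S_i$ for $l\ne i$, and $W_{ii}=0$. Define

$$r=(W-I)g,\qquad M_n=\|r\|_n^2+\frac1n\sum_{i,l}W_{il}^2\sigma^2(X_l).$$

**LEMMA 2.3.** *Over all $(h,\lambda)$, we have $CV-\|u\|_n^2-M_n\prec(M_n/n)^{1/2}$.*

**Proof.** By continuity we may take all $\lambda_j>0$. Code the categories by suitably scaled unit vectors. Then $K_{il}=\exp(-|\zeta_i-\zeta_l|^2)$ for almost surely distinct points $\zeta_i$ in a Euclidean space of fixed dimension.

Cover this space by a fixed number of cones with vertex $\zeta_l$, each of angular diameter less than $\pi/3$. Order the points in one cone by their distance from $\zeta_l$. If $\zeta_i$ is the $k$th, then its $k-1$ predecessors are closer to it than $\zeta_l$ is, so $W_{il}\le1/k$. Thus the column sums of $W$ are $O(\log n)$. The row sums equal one, so $\|W\|_{op}^2\le C\log n$.

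Next, $1/W_{il}=\sum_{k\ne i}\exp(L_{ilk})$, where each $L_{ilk}$ is a linear form in $(h_j^{-2},-\log\lambda_j)_j$. The hyperplanes $L_{ilk}=sn^{-5}$, for integers $|s|\le n^6$, cut the parameter space into $n^{O(1)}$ pieces. On one piece, each form either varies by at most $n^{-5}$, stays above $n$, or stays below $-n$. Hence each $W_{il}$ varies by $O(n^{-5})$. Since $M_n\ge c/n$, it suffices to treat one point from each piece, chosen as a function of the regressors.

With $\Gamma=W'W-W-W'$, we have

$$n(CV-\|u\|_n^2-M_n)=2r'(W-I)u+u'\Gamma u-E(u'\Gamma u\mid X_1,\dots,X_n).$$

By (A2) and Whittle (1960), the conditional $k$th absolute moments of $s'u$ and of the centered form $u'\Gamma u$ are at most $C_k|s|^k$ and $C_k\|\Gamma\|_F^k$. Here

$$|(W-I)'r|+\|\Gamma\|_F\le C(1+\|W\|_{op})(nM_n)^{1/2}.$$

Markov's inequality with large $k$ and a union bound finish the proof. ∎

**LEMMA 2.4.** *Suppose that all regressors are relevant, and let $\mathcal R_n=\{n\Pi\ge1/\eta,\ |z|\le\eta\}$. Then $M_n/\chi_n\xrightarrow{p}1$ uniformly on $\mathcal R_n$, and $\eta^2\prec M_n$ outside $\mathcal R_n$.*

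**Proof.** First let $n\Pi\ge1/\eta$. Then $h_j\ge1/n$ and $m\ge cn^{-p}$. So $K$, $m$, and $b$ are Lipschitz in $(1/h_j,\lambda_j)_j$ with constants polynomial in $n$, and Bernstein's inequality can be applied on a grid of polynomial size. Put

$$m_i=m(X_i),\qquad\theta_i=\min\{1,1/(nm_i)\},\qquad s_i^2=\frac{E[K(x,X)\{g(X)-g(x)\}^2]}{m(x)}\bigg|_{x=X_i}.$$

Conditioning on $X_i$, we find that $S_i$ and $\sum_{l\ne i}K_{il}^2\sigma^2(X_l)$ differ from their means by $\prec(nm_i)^{1/2}+1$. Likewise the centered sum $S_i\{r_i-b(X_i)\}$ is $\prec(nm_i)^{1/2}s_i+1$. It follows that

$$\sum_lW_{il}^2\prec\theta_i,\qquad r_i-b(X_i)\prec s_i\theta_i^{1/2}+\theta_i,\qquad\|b\|_n^2-\|b\|^2\prec\|b\|n^{-1/2}+n^{-1}. \tag{2.9}$$

For indices with $nm_i<n^\epsilon$, the first two bounds follow from the boundedness of their left sides.

Partition each cell into boxes $Q$ with sides $\min(h_j,1)$. On $Q$ we have $m\ge c\Pr(X\in Q)$. The number of observations in $Q$ is $\prec1+n\Pr(X\in Q)$, again by Bernstein's inequality on a grid. Therefore

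$$\sum_{i:X_i\in Q}\theta_i\prec1. \tag{2.10}$$

There are $O(1/\Pi)$ boxes that meet the support, so $\|r-b\|_n^2\prec1/(n\Pi)$.

For $x^c$ in a fixed interior ball, $EK(x,X)^2\ge c\Pi$ and $m(x)\le C\Pi$. Hence, with probability tending to one, $\|W\|_F^2/n\ge c/(n\Pi)$ throughout this range. Together with (2.9), these bounds give $\|b\|^2\prec M_n$. By Lemma 2.2(c), $\eta^2\prec M_n$ whenever $n\Pi\ge1/\eta$ and $|z|>\eta$.

Now let $n\Pi<1/\eta$. Replace $(h_j,\lambda_j)$ by $(h_j/\sqrt t,\lambda_j^t)$, choosing $t<1$ so that $n\Pi$ becomes $1/\eta$. This replaces $K_{il}$ by $K_{il}^t$. The function $\Lambda(t)=\log\sum_{l\ne i}K_{il}^t$ is convex, so $\log\sum_lW_{il}^2=\Lambda(2t)-2\Lambda(t)$ is nondecreasing in $t$. The previous bound therefore gives $M_n\ge c\|W\|_F^2/n\ge c\eta$ at the original parameters.

Finally, consider $\mathcal R_n$. The points within $\bar h\log n$ of $\partial\Omega$ meet $O(\bar h\log n/\Pi)$ boxes. By (2.9) and (2.10), they contribute $\prec\bar h/(n\Pi)$ both to $\|r-b\|_n^2$ and to the variance part of $M_n$.

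At all points $s_i^2\le C|z|$, by Lemma 2.1(a). At the points outside this layer, uniformly,

$$m_i\sim(2\pi)^{p/2}\Pi f(X_i),\qquad\sum_lW_{il}^2\sigma^2(X_l)=\frac{\sigma^2(X_i)\{1+o_p(1)\}}{(4\pi)^{p/2}n\Pi f(X_i)}.$$

Hence $\|r-b\|_n^2=o_p(V)$, and the variance part of $M_n$ is $V\{1+o_p(1)\}$. The last bound in (2.9) now gives $M_n=(\|b\|^2+V)\{1+o_p(1)\}$. Lemma 2.2(a) and (2.2) complete the proof. ∎

**Proof of Theorem 1.2.** Since $\chi_n\ge cn^{-4/(4+p)}$, Lemmas 2.3 and 2.4 give

$$CV-\|u\|_n^2=\chi_n\{1+o_p(1)\}$$

uniformly on the compact set $\mathcal R_n$. For large $n$ this set contains the minimizers of $\chi_n$, because $|z^*|^2\le C\eta^3$ and $V(z^*)\le C\eta^3$.

Outside $\mathcal R_n$, the same lemmas give $CV-\|u\|_n^2\ge\eta^{5/2}$ with probability tending to one, whereas $R_n\le C\eta^3$. So $CV$ attains its infimum, all its minimizers lie in $\mathcal R_n$, and they satisfy $\chi_n(\hat z)/R_n\xrightarrow{p}1$. The conclusions follow from (2.4). ∎

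**Proof of Theorem 1.3.** By (1.7) and (2.2), $\Psi(a)\ge c|a|^{3/2}$. So $a^*$ exists, and the argument for (2.3) shows that it is unique. Call the minimum value $R^*$. By homogeneity, $\Psi+V\ge\eta^3R^*$ everywhere, while $\chi_n(\eta^2a^*,0)=\eta^3R^*+O(\eta^4)$. Thus $R_n\sim\eta^3R^*$. Now (2.4) and Theorem 1.2 give the limit of $\hat h$.

It also follows that $\hat z'A\hat z=o_p(\eta^3)$, so $|\hat\lambda|=o_p(\eta^{3/2})$ by (2.2). We may therefore work on the set where $c\eta\le h_j\le C\eta$ and $|\lambda|\le\eta^{3/2}$. We claim that on this set

$$\frac12\frac{\partial CV}{\partial\lambda_j}-\int B_{p+j}\,bf\,dx\prec\eta^{9/4}. \tag{2.11}$$

Write $\varphi=B_{p+j}$, let a dot denote $\partial/\partial\lambda_j$, and let $K^c_{il}$ be the Gaussian factor of $K_{il}$. Here $m\asymp\eta^p$ on the whole support, $n\eta^p=\eta^{-3}$, and $n^{-1/2}\le\eta^2$. With probability tending to one, $S_i\asymp\eta^{-3}$ and $W_{il}+|\dot W_{il}|\le C\eta^3K^c_{il}$. So $W$ and $\dot W$ have bounded absolute row and column sums, and their squared Frobenius norms are $O(n\eta^3)$.

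We have $|b|\le C\eta$ by (2.5), $r_i-b(X_i)\prec\eta^{9/4}$ by (2.9), and $\|r\|_n\prec\eta^{3/2}$ by Lemma 2.4. Bernstein's inequality and a first-order expansion give

$$(\dot Wg)_i=S_i^{-1}\sum_{l\ne i}\dot K_{il}\{g(X_l)-g(X_i)-r_i\}=\varphi(X_i)+e_i,\qquad e_i\prec\eta.$$

Consequently

$$\frac12\frac{\partial CV}{\partial\lambda_j}=\big\langle\varphi+e+\dot Wu,\ r+(W-I)u\big\rangle_n.$$

We bound the terms using the inequalities of Bernstein and Whittle on a grid of polynomial size:

- $\langle\varphi,r\rangle_n-\int\varphi bf\,dx\prec\eta^{9/4}+\eta n^{-1/2}$, and $\langle e,r\rangle_n\prec\eta^{5/2}$.
- $\langle\dot Wu,r\rangle_n+\langle e,(W-I)u\rangle_n\prec n^{-1/2}\eta\le\eta^3$.
- $\langle\dot Wu,(W-I)u\rangle_n$ has conditional mean $O(\eta^3)$, because $\dot W_{ii}=0$. Its deviation from that mean is $\prec n^{-1/2}\eta^{3/2}$.
- $\langle\varphi,(W-I)u\rangle_n\prec n^{-1/2}\|W'\varphi-\varphi\|_n$.

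For the last term, suppose that $X_l^c$ is at least $2\eta\log n$ from $\partial\Omega$. In $(W'\varphi)_l=\sum_{i\ne l}K_{il}\varphi(X_i)/S_i$, the indices in other cells or at distance more than $\eta\log n$ contribute $O(\eta^{3/2})$. For the remaining indices, $S_i/S_l-1\prec\eta$ and $\varphi(X_i)-\varphi(X_l)\prec\eta$. Hence $(W'\varphi)_l-\varphi(X_l)\prec\eta$. The other indices $l$ form a fraction $\prec\eta$ of the sample, and their entries are bounded. So $\|W'\varphi-\varphi\|_n\prec\eta^{1/2}$, and (2.11) follows.

Put $\hat\ell=\hat\lambda/\eta^2$. By (2.11) and Lemma 2.2(b),

$$\frac1{2\eta^2}\nabla_\lambda CV(\hat h,\hat\lambda)=A_{22}\hat\ell+A_{21}a^*-\gamma+o_p(1+|\hat\ell|).$$

Optimality requires $\nabla_\lambda CV(\hat h,\hat\lambda)'(\ell-\hat\ell)\ge0$ for each fixed $\ell\ge0$ and large $n$. Identity (2.1) with $z_{(1)}=0$ shows that $\ell'A_{22}\ell\ge c|\ell|^2$ for $\ell\ge0$. Hence (1.8) has a minimizer, and the choice $\ell=0$ gives $\hat\ell=O_p(1)$.

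Now take $\ell$ to be a minimizer of (1.8). By convexity, the value of (1.8) at $\hat\ell$ exceeds the minimum by $o_p(1)$. Since $\hat\ell$ is bounded in probability, its distance to the set of minimizers tends to zero in probability. ∎

We close with three examples. In computing orders we use $\chi_n\asymp\Psi+|z|^2+V$ for bounded $z$, which follows from (2.2).

First let $\Omega=[0,1]^p$, with all regressors relevant. Then $\Psi=\beta\sum_jF_jh_j^3$, where $F_j$ is the integral of $g_j^2f$ over the two faces $x_j^c\in\{0,1\}$. If every $F_j$ is positive, Theorem 1.3 gives

$$\hat h_j=F_j^{-1/3}\Big\{\frac{c_0(F_1\cdots F_p)^{1/3}}{3\beta n}\Big\}^{1/(3+p)}\{1+o_p(1)\}.$$

Take in particular $g=x_1^2-x_2^2$ with a uniform design and constant $\sigma^2$. The weighted leading term has no minimizer, whereas both unweighted CV bandwidths are equivalent to $\{\sigma^2/(48\pi\beta n)\}^{1/5}$.

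If exactly $k$ of the $F_j$ vanish, then $R_n\asymp n^{-12/(12+4p-k)}$. The corresponding $k$ bandwidths have order $R_n^{1/4}$, and the others have order $R_n^{1/3}$. So both bounds on $R_n$ in Theorem 1.1 are attained, as are both bounds on $h_{nj}^*$.

Second, let $\Omega=\{|x_1|^\alpha+|x_2|^\alpha\le1\}$ with $\alpha\ge2$, and let $g=x_2+(1-|x_1|^\alpha-|x_2|^\alpha)^2$. On the boundary $\nabla g=(0,1)'$, so (1.7) fails, but Theorem 1.2 applies. If $h_2\ge h_1$, then $\chi_n\ge cn^{-3/5}$, which is not optimal. If $h_2\le h_1$, then

$$\Psi\asymp h_2^4\int_0^1\frac{ds}{h_1s^{\alpha-1}+h_2}.$$

This has order $h_2^3(h_2/h_1)^{1/(\alpha-1)}$ for $\alpha>2$, and order $h_2^4h_1^{-1}\log(1+h_1/h_2)$ for $\alpha=2$. Balancing it against $h_1^4$ and $1/(nh_1h_2)$ gives, in probability,

$$\hat h_1\asymp n^{-(3\alpha-2)/(19\alpha-13)},\qquad\hat h_2\asymp n^{-(4\alpha-3)/(19\alpha-13)}\qquad(\alpha>2).$$

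On the disc, $\alpha=2$, it gives

$$\hat h_1\asymp n^{-4/25}(\log n)^{1/25},\qquad\hat h_2\asymp(n\log n)^{-1/5}.$$

The bandwidths are asymptotically unique in every case, although their exponents vary continuously with the shape of the support.

Third, let $X$ be uniform on $[0,1]\times\{-1,1\}$, and let $g(x)=x^d\{1+x^c(1-x^c)\}$. Then $A_{21}=7/3$, $A_{22}=82/15$, and $\gamma=4a^*\log2$. Theorem 1.3 gives

$$\hat\lambda/\hat h^2\xrightarrow{p}(60\log2-35)/82\approx0.08.$$

The interior terms alone would give the limit zero. Here CV smooths across categories in order to offset the boundary bias.

Our proofs use the Gaussian form of the kernel and the divergence form of the local constant bias. They do not cover other product kernels or the local linear estimator.
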